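# A Sharp Turning-Rate Threshold for Polynomial-Time Heading Synchronization of Pulse-Coupled Robots on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anglea and Wang showed that pulse-coupled robots can align their headings under any limit on their turning rate. In this paper, we study how long this takes. We consider their controller on connected undirected graphs, without delay or refractory period, with initial headings in an open half circle. Let α be the coupling strength, and measure rate limits relative to the oscillator frequency. If all limits lie in a fixed compact subinterval of (0, α/(2−α)), the spread of the headings halves in time linear in the graph diameter. This threshold is sharp. A chain whose halves have limits on opposite sides of it needs time exponential in the number of robots, with high probability, from uniformly random headings in a sufficiently short arc. So does a graph of maximum degree five whose robots share any one limit in (α/(2−α), α). We also determine exactly which intervals of limits guarantee time polynomial in the diameter, except when α < 1/2 and all limits are at least 1.

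*Index terms:* control constraint, heading control, synchronization time, lower bounds, pulse-coupled oscillators

## I. Introduction

Pulse coupling lets a group of robots agree on a heading without exchanging numerical data. The pulse-coupled oscillator (PCO) model goes back to Peskin [3] and to Mirollo and Strogatz [4]. With a delay-advance response and instantaneous phase jumps, it synchronizes from a half circle on strongly connected graphs [5] and on rooted graphs [6].

A physical robot cannot jump. Anglea and Wang [1], [2] replaced each jump by a turn at a bounded rate, which the next pulse may interrupt. They interpret an interrupted turn as a weaker coupling, and conclude that synchronization survives every rate limit [1, Theorem 1]. Their theorem gives no bound on the time, and we know of none for this model. They leave non-identical limits to future research.

In this paper, we determine how far that theorem can be strengthened to a polynomial time bound. We assume a connected undirected graph with N robots and diameter d, no delay or refractory period, and initial headings in an open half circle. We fix the coupling strength α and an interval $[\rho_-,\rho_+]\subset(0,\infty)$ containing the relative rate limits. Constants may depend on these. The critical rate is

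$$\rho_c=\frac{\alpha}{2-\alpha}.$$

1. If $\rho_+<\rho_c$, the spread halves within $O(d)$ periods, whatever N is. If $\rho_+=\rho_c$, it halves within $O(d^3)$ periods. The cubic bound also holds if $\alpha\ge1/2$ and $\rho_-\ge1$ (Theorem 1).
2. From uniformly random headings in a sufficiently short arc, two networks need $e^{\Omega(N)}$ periods with high probability (Theorem 2). One is a chain whose halves have rates on opposite sides of $\rho_c$. The other has maximum degree five and a common rate in $(\rho_c,\alpha)$.
3. If $\rho_-<1$ or $\alpha\ge1/2$, the cases in item 1 are the only ones with a bound polynomial in d. In the others, the worst-case time is $e^{\Theta(d)}$ (Theorem 4).

Thus, letting robots turn faster can change a linear synchronization time into an exponential one.

Diameter bounds are known for other, instantaneous, pulse couplings [7], [8]. Our upper bound is closer in method to the work of Amir, Nazarov and Peres [9], who analyze midrange averaging through a recursion in graph distance. Our barriers adapt the comparison with exponential cones of Peres, Pete and Somersille [10]. Exponentially slow relaxation caused by opposing drifts is familiar from random walks, and from competing pacemakers in oscillator chains (see [11]). The contribution here is to show that the turning rate sets the direction of such a drift, and to find where the direction changes.

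Section II states the model, and Section III describes one round of pulses. Sections IV and V prove the upper and lower bounds. Section VI applies them to the experimental parameters of [1], and Section VII concludes.

## II. Oscillator Preliminaries

Consider $N\ge2$ robots on a connected undirected graph. We scale time so that the fundamental frequency is $\omega_0=1$. Robot i has heading $\theta_i$, phase $\phi_i=(\theta_i+t)\bmod 2\pi$, and rate limit $\rho_i\in[\rho_-,\rho_+]$. In the notation of [1], $\rho_i=\omega_{\max}/\omega_0$.

A robot fires when its phase reaches 2π, and its neighbors hear the pulse at once. A robot that hears a pulse at phase φ starts to turn through the angle

$$\psi=\begin{cases}-\alpha\phi,&0\le\phi\le\pi,\\ \alpha(2\pi-\phi),&\pi<\phi<2\pi,\end{cases}$$

at speed $\rho_i$, where $\alpha\in(0,1]$. As in [1, Section III], the turn continues until it is complete or until a new pulse replaces it. In particular, simultaneous pulses act as one, and a robot's own firing does not interrupt its turn. All robots start at rest.

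Let Λ(t) be the length of the shortest arc containing the headings. We always assume $\Lambda(0)<\pi$. The *halving time* is the least n such that $\Lambda(t)\le\Lambda(0)/2$ for all $t\ge2\pi n$. Let $T(d)$ be its supremum over graphs of diameter at most d, rates in $[\rho_-,\rho_+]$, and initial headings.

## III. Pulse-Based Heading Coordination in Rounds

Define the *lag* $x_i=-\theta_i$, lifted to the real line so that all initial lags lie in a closed interval I of length less than π. The *target* of a robot is the lag at which its current turn will end. For a robot at rest, it is the current lag.

We call the time intervals $2\pi k+I$ *windows*. Within a window we use local time, obtained by subtracting $2\pi k$. A robot then fires when the time equals its lag. A pulse heard at time t and lag x sets the target to

$$(1-\alpha)x+\alpha t.\tag{1}$$

By (1), any subinterval of I that contains all lags and targets continues to contain them, and it contains the local times of all later pulses. Hence all pulses fall in windows, which are separated by silences longer than π. We number the windows that open at times $t\ge0$ by $k=0,1,\dots$, and call the activity in a window a *round*.

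In a given round, let $f_i$ be the firing time of robot i. Let $a_i$ and $b_i$ be the first and last firing times of its neighbors, and let $y_i$ be its lag at time $b_i$. It leaves the round with target

$$z_i'=(1-\alpha)y_i+\alpha b_i.\tag{2}$$

**Lemma 1.** *Each robot fires exactly once per round. Pulses heard before $f_i$ start turns that decrease its lag, and pulses heard after $f_i$ start turns that increase it. From time $\max(f_i,b_i)$ until its next pulse, its lag and target are at most $\max(f_i,b_i)$.*

*Proof.* The quantity $t-x_i(t)$ is nonpositive when the window opens and nonnegative when it closes. If $\rho_i<1$, it is strictly increasing. If $\rho_i\ge1$, the robot is at rest when the window opens. Its target at its first firing is then at most its lag, and each later target is at most the time at which it is set. So its lag stays below the time. This proves the first claim, and (1) gives the second.

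If $b_i\ge f_i$, then $y_i\le b_i$ and $z_i'\le b_i$. If $b_i<f_i$, the last turn is a decreasing one, and the lag equals $f_i$ at time $f_i$. ∎

Put $\kappa_i=\min\{\rho_i,\alpha/(1-\alpha)\}$, with $\kappa_i=\rho_i$ if $\alpha=1$.

**Lemma 2.** *Let x be the lag of robot i at time $\min(a_i,f_i)$, and let $A\le H$.*

- *(U) If $x\le H$, $a_i\le A$ and $0<\kappa\le\kappa_i$, then $(1+\kappa)f_i\le H+\kappa A$.*
- *(L) If $x\ge H$, every pulse heard strictly before $f_i$ comes at time at least A, and $\rho\ge\rho_i$, then $(1+\rho)f_i\ge H+\rho A$.*

*Proof.* If $f_i\le a_i$, then $f_i=x$ and both claims are immediate. Otherwise they follow from

$$\kappa_i(f_i-a_i)\le x-f_i\le\rho_i(f_i-a_i).$$

The right inequality is the rate limit. For the left one, take a pulse heard at time $t<f_i$ and lag y. Let t′ be the time of the next pulse or of the robot's firing, whichever is first. If the robot moves throughout $[t,t']$, its lag falls by $\rho_i(t'-t)$. Otherwise it falls by $\alpha(y-t)$, and $t'-t\le(1-\alpha)(y-t)$ because the lag at t′ is at least t′. In both cases the fall is at least $\kappa_i(t'-t)$. Now sum over the pulses. ∎

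**Lemma 3.** *While two robots with the same rate hear the same pulses, the larger of the distance between their lags and the distance between their targets does not increase.*

*Proof.* After time τ without a pulse, a robot with lag x, target z and rate ρ is at the median of $x-\rho\tau$, $z$ and $x+\rho\tau$. The median is nonexpansive in the maximum norm. A common pulse sets the target difference to $1-\alpha$ times the lag difference. ∎

## IV. Fast Synchronization under Heading Rate Constraint

### A. An Averaging Inequality

We will follow extreme values over balls of increasing radius. The next lemma turns inequalities between neighboring radii into progress for the whole network.

**Lemma 4.** *Let $q,c\in(0,1]$, $h>0$ and $Z=1+q+\dots+q^d$. For $K\ge1$, let $\xi_0(K)\ge\dots\ge\xi_d(K)\ge0$ be bounded in K. Suppose that for each K there are numbers $J_r$, with $J_{-1}=J_d=0$, such that*

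$$\xi_r(K)\ge h\mathbf 1_{r=0}+J_{r-1}-qJ_r\qquad(0\le r\le d),\tag{3}$$

$$\sum_rJ_r\ge c\sum_{k=1}^{K-1}\big(\xi_0(k)-\xi_d(k)\big).$$

*Then $\xi_d(K)\ge chK/(4(d+1)Z^2)$ for some $K\ge1$.*

*Proof.* Summing (3) with weights $q^r$ gives $Z\xi_0(K)\ge h$. The weights $w_r=1+\dots+q^r$ satisfy $w_{r+1}-qw_r=1$, so summing with them gives

$$(d+1)Z\,\xi_0(K)\ge h+\sum_rJ_r.$$

If $\xi_d(k)<\xi_0(k)/2$ for all $k<K$, the right side is at least $chK/(2Z)$. By boundedness, there is therefore a first K with $\xi_d(K)\ge\xi_0(K)/2$. This K satisfies the claim. ∎

### B. Synchronization Time

Let R(k) be the length of the shortest interval containing all lags and targets when window k opens. It is nonincreasing, and $R(0)\le\Lambda(0)$.

**Theorem 1.** *In the model of Section II, suppose that one of the following holds.*

- *(a) $\rho_+\le\rho_c$. In this case put $q=\rho_+/(\alpha-(1-\alpha)\rho_+)$.*
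- *(b) $\alpha\ge1/2$ and $\rho_-\ge1$. In this case put $q=\max\{1/\rho_-,(1-\alpha)/\alpha\}$.*

*Let $Z=1+q+\dots+q^d$ and $\Gamma=16(d+1)Z^2/\min(1,\rho_-)^2$. Then*

$$\Lambda(t)\le\Lambda(0)\,e^{2-n/(2\Gamma)}\qquad\text{for all }t\ge2\pi n.$$

*In particular $T(d)=O(d^3)$, and $T(d)=O(d)$ if the inequalities in (a), or those in (b), are strict.*

*Proof.* In both cases $q\le1$. Relabel any round as round 0. Translate lags and local time so that the enclosing interval is $[0,R]$, where we may assume $R>0$. We will show that

$$R(2K)\le(1-K/\Gamma)R\quad\text{for some }K\ge1.\tag{4}$$

This forces $K\le\Gamma$. Repeated use of (4) gives $R(n)\le R(0)e^{1-n/(2\Gamma)}$, and the theorem follows because window $n-1$ opens before time $2\pi n$.

*Case (a).* Put $\rho=\rho_+$ and $s=\alpha-(1-\alpha)\rho$. Then $\rho\le s\le\alpha$, and $\kappa_i=\rho_i$ for all i.

Let v fire last in round 0. If $a_v\le R/2$, then (U) gives $f_v\le(1-\rho_-/4)R$, and Lemma 1 gives (4) with $K=1$. Otherwise, take a neighbor w of v. Both $b_v$ and $b_w$ exceed $R/2$, so v and w leave the round with targets at least $\alpha R/2$.

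For $k\ge1$, let $\bar z_i(k)$ be the smaller of $\pi\rho_-$ and the target of robot i when window k opens. The robot has pursued this target for time more than π, starting from a nonnegative lag. Hence its lag is at least $\bar z_i(k)$ from the opening until its first pulse.

Let $B_r$ be the set of robots within distance r of $\{v,w\}$. In round k, define

$$\xi_r=\min_{B_r}\bar z_i,\qquad\eta_r=\min\Big\{\xi_r,\min_{B_r}f_i\Big\},\qquad g_r=\eta_r-\eta_{r+1}\ge0,$$

with $\eta_{-1}=\eta_0$. Thus $g_{-1}=g_d=0$. Every $i\in B_r$ has $a_i\ge\eta_{r+1}$. Since the graph is undirected, it also hears a robot in $B_{\max(r-1,0)}$, so $b_i\ge\eta_{r-1}$.

Applying (L) with $H=\xi_r$ and $A=\eta_{r+1}$ gives $(1+\rho)\eta_r\ge\xi_r+\rho\eta_{r+1}$, that is,

$$\xi_r\le\eta_r+\rho g_r.\tag{5}$$

For $i\in B_r$, the rate limit gives $y_i\ge\xi_r-\rho(b_i-a_i)$. By (2),

$$z_i'\ge(1-\alpha)\xi_r+(1-\alpha)\rho\,\eta_{r+1}+s\,\eta_{r-1}.$$

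The right side is a convex combination of numbers at most $\pi\rho_-$, so it also bounds $\bar z_i(k+1)$ from below. Using (5), we obtain

$$\xi_r(k+1)\ge\xi_r(k)+s\,g_{r-1}(k)-\rho\,g_r(k).\tag{6}$$

Summing (6) gives (3) with $J_r=s\sum_{k=1}^{K-1}g_r(k)$ and $h=\rho_-R/2\le\xi_0(1)$. By (5), $\xi_0-\xi_d\le2(\eta_0-\eta_d)$, so we may take $c=\rho_-/2$. Lemma 4 gives K with $\xi_d(K)\ge RK/\Gamma$. All lags and targets are at least $\xi_d(K)$ when window K opens, which proves (4).

*Case (b).* Put $\kappa=1/q$, so that $1\le\kappa\le\kappa_i$. All turns now finish between windows. Let v fire first in round 0. If $f_v\ge R/2$, all new targets are at least $R/4$, and (4) holds with $K=1$.

Otherwise, let $\xi_r(k)$ be R minus the latest firing time in round k among robots within distance r of v. Put $g_r=\xi_r-\xi_{r+1}$, with $g_{-1}=g_d=0$. By (U), $\xi_1(0)\ge R/4$.

By Lemma 1, robots within distance r of v enter round $k\ge1$ with lag at most $H=R-\xi_{r+1}(k-1)$, and so fire by time H. For $r\ge1$, put $A=R-\xi_{r-1}(k)\le H$. Robots at distance less than r fire by time A, and (U) applies to those at distance r. Hence, for all $r\ge0$,

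$$\xi_r(k)\ge\xi_{r+1}(k-1)+\kappa g_{r-1}(k)=\xi_r(k-1)-g_r(k-1)+\kappa g_{r-1}(k).$$

Summing gives $\xi_r(K)\ge\xi_{r+1}(0)+J_{r-1}-qJ_r$, where $J_r=\kappa\sum_{k=1}^Kg_r(k)$. Lemma 4, with $h=R/4$ and $c=1$, gives K with $\xi_d(K)\ge RK/\Gamma$. By Lemma 1, $R(K+1)\le R-\xi_d(K)$, which proves (4). ∎

**Proposition 1.** *For all α and $[\rho_-,\rho_+]$, we have $T(d)=e^{O(d)}$.*

*Proof.* Let $\beta=\min\{\alpha,\rho_-/(1+\rho_-)\}$, and normalize the enclosing interval to $[0,R]$. If the first pulse of a round comes by time $R/2$, then (U) and induction on distance show that all robots fire by time $R-\beta^dR/2$. Lemma 1 then bounds all lags and targets by this number. Otherwise all new targets are at least $\alpha R/2$, and all lags at the next opening are at least $\min(\alpha R/2,\pi\rho_-)\ge\beta R/2$. In both cases $R(k+1)\le(1-\beta^d/2)R(k)$. ∎

*Remark 1.* Suppose each robot stops turning when it fires, as [1, Remark 5] prescribes for desynchronization. Then $z_i'\ge(1-\alpha)f_i+\alpha b_i$, which gives (6) with $s=\alpha$. The rest of the proof is unchanged. This modification therefore extends case (a) to $\rho_+\le\alpha$, with $q=\rho_+/\alpha$.

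## V. Slow Synchronization under Heading Rate Constraint

In this section, $I\subset(0,2\pi)$ has length

$$0<\Lambda_0<\pi\min(1,\rho_-/\alpha).\tag{7}$$

Every turn then ends before the next window, so (2) gives the lag at the next opening. We translate and rescale lags and local time together so that $I=[0,1]$. This leaves the rates unchanged.

### A. Fast and Slow Segments

**Definition 1.** A *segment* of length n is a sequence of disjoint sets $S_1,\dots,S_n$ of robots, called *sites*, with a common rate ρ. For $1<j<n$, the neighbors of a robot in $S_j$ are exactly the other robots of $S_{j-1}\cup S_j\cup S_{j+1}$. We use three types:

| Type | Robots per site | Rate | $p$ | $s$ |
|---|---|---|---|---|
| fast | 1 | $\rho>\rho_c$ | $\alpha$ | $\alpha(1-\alpha+(2-\alpha)\kappa)$ |
| slow single | 1 | $\rho<\rho_c$ | $\rho$ | $\alpha-(1-\alpha)\rho$ |
| slow double | 2 | $\rho<\alpha<1$ | $\rho$ | $\alpha$ |

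Here $\kappa=\min\{\rho,\alpha/(1-\alpha)\}$, which exceeds $\rho_c$ in a fast segment. In every row, $p<s$ and $p\le1$.

We will show that a fast segment holds on to small lags and a slow segment to large ones. Accordingly, the *deviation* of a lag or firing time x is x in a fast segment and $1-x$ in a slow one.

In a double segment, each robot's forward turn is cut short by the pulse of the other robot at its site. The next lemma makes this precise.

**Lemma 5.** *Suppose the two robots at an interior site of a slow double segment enter a round with lags e apart. Then they enter the next round at most ϑe apart, where $\vartheta=\max(\alpha,1-\alpha)<1$. During the round, neither lag falls below $f-e$, where f is the earlier of their firing times.*

*Proof.* By Lemma 3, their lags at time f are f and $f+D$, with $0\le D\le e$. If $D=0$, they fire together, stop each other, and remain identical.

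Let $D>0$. Since $\rho<\alpha$, any turn that the second robot starts before firing is long enough to last until it fires. So it moves at full speed from time f to its firing time $\tilde f$. Throughout $[f,\tilde f]$, the lag difference therefore stays in $[0,D]$.

Just after $\tilde f$, the first robot's target lies in $[\tilde f-(1-\alpha)D,\tilde f]$ and the second robot's lies in $[\tilde f-\alpha D,\tilde f]$. They differ by at most ϑD. All later pulses are common, so by Lemma 3 each leaves a target difference of at most $(1-\alpha)D$. This proves the first claim.

The lags up to time $\tilde f$, and the two targets just described, are at least $f-D$. Later pulses start only increasing turns, which proves the second claim. ∎

Choose two consecutive sites of a segment with at least m further sites on each side. Give them *level* 0, and number the sites outward in both directions by levels $1,\dots,m$.

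**Lemma 6.** *Let $0=g_{-1}\le g_0\le\dots\le g_{m-1}$. Let $F_{r+1}=F_r+g_r$ for $-1\le r<m$, with $F_m\ge1$. Put*

$$X_r=F_r+\kappa g_{r-1}\ \text{ (fast)},\qquad X_r=F_r-\rho g_r\ \text{ (slow)}.$$

*Suppose that for all $r<m$, the robots of level r enter a round with deviation at most $X_r$. Then each of them enters the next round with deviation at most*

$$X_r+p\,g_r-s\,g_{r-1}+e.\tag{8}$$

*Here e is the opening lag difference at its site, and $e=0$ for a single robot.*

*Proof.* We first show that firing times at level r have deviation at most $F_r$. This is trivial for $r=m$.

In a fast segment, use induction on r. At level 0, a robot fires no later than its opening lag, which is at most $X_0=F_0$. At level $r\ge1$, apply (U) with $H=X_r$ and $A=F_{r-1}$.

In a slow segment, use induction on the order of firing. All pulses that a robot of level r hears strictly before firing come at time at least $1-F_{r+1}$. Apply (L) with $H=1-X_r$ and $A=1-F_{r+1}$.

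Now fix a robot of level $r<m$ with opening lag x, and drop the index i.

*Fast segment.* The robot has two neighbors, so

$$y\le\max\{(1-\alpha)x+\alpha a,\ x-\kappa(b-a)\}.$$

Since $(1-\alpha)\kappa\le\alpha$, both resulting bounds on (2) are nondecreasing in x, a and b. We may therefore substitute $x=X_r$, $a=F_{r-1}$ and $b=F_{r+1}$. The first bound is then the larger, because $\kappa>\rho_c$ gives

$$\kappa(g_{r-1}+g_r)\ge2\kappa g_{r-1}\ge\alpha(1+\kappa)g_{r-1}.$$

Its value is $X_r-\alpha(1-\alpha)(1+\kappa)g_{r-1}+\alpha(g_r-\kappa g_{r-1})$, which is (8).

*Slow single segment.* From $y\ge x-\rho(b-a)$ we get $z'\ge(1-\alpha)x+(1-\alpha)\rho a+sb$. The new deviation is at most $(1-\alpha)X_r+(1-\alpha)\rho F_{r+1}+sF_{r-1}$, which is (8).

*Slow double segment.* Lemma 5 gives $y\ge1-F_r-e$, and $b\ge1-F_{r-1}$. The new deviation is at most $F_r-\alpha g_{r-1}+e$, which is (8). ∎

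**Lemma 7.** *Fix α, a segment type and rate, and $\varepsilon\in(0,1)$. There are $\delta>0$, $Q>1$ and an integer $r_1$ with the following property for all large m. If the initial deviations at levels $0,\dots,r_1$ are at most δ, then the deviations at level 0 are at most ε at the opening of every round $k\le\delta Q^{m-1}$. This holds regardless of the rest of the network.*

*Proof.* Choose $1<Q<\min(2,s/p)$, and put $\gamma=(s/Q-p)/2>0$. In round k we apply Lemma 6 with $g_r=A_kQ^r$ for $r\ge0$ and $F_0=L_k$, where $A_k$ and $L_k$ are defined below. Then $X_r(k)=L_k+A_k\chi_r$, with

$$\chi_r=\frac{Q^r-1}{Q-1}+\begin{cases}\kappa Q^{r-1}\mathbf 1_{r\ge1}&\text{(fast)},\\-\rho Q^r&\text{(slow)}.\end{cases}$$

In both cases $\chi_0\le0$, $\chi_r\to\infty$, and $-1\le\chi_r\le CQ^r$ for some $C>0$. Choose the remaining constants in this order:

- $\mu\in(0,1)$ with $(1-\mu)C\le\gamma$, and with $\mu\ge\vartheta$ in the double case;
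- $\delta=\varepsilon/(4+2/(1-\mu))$;
- $r_1$ with $\gamma\delta Q^{r_1}\ge1$, and with $\delta\chi_r\ge1$ for all $r>r_1$.

Take $m>r_1$ with $Q^{1-m}\le\delta$, and set

$$A_k=\max(\delta\mu^k,Q^{1-m}),\qquad L_0=2\delta,\qquad L_{k+1}=L_k+2A_k.$$

Then $F_m\ge g_{m-1}\ge1$ in every round. The hypothesis of Lemma 6 holds in round 0, since $X_r(0)\ge\delta$ for all r and $X_r(0)\ge1$ for $r>r_1$. By (8), it passes to the next round provided that

$$2A_k-(A_k-A_{k+1})\chi_r\ge p\,g_r-s\,g_{r-1}+e.\tag{9}$$

By Lemma 5, $e\le\delta\mu^k\le A_k$ at levels $r\le r_1$, and $e\le\mu^k\le\gamma A_kQ^r$ at higher levels.

For $r=0$, the left side of (9) is at least $2A_k$ and the right side is at most $2A_k$. For $r\ge1$, the left side is at least $2A_k-\gamma A_kQ^r$, because $\mu A_k\le A_{k+1}\le A_k$. The right side equals $e-2\gamma A_kQ^r$. So (9) holds.

The deviation at level 0 is therefore at most

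$$L_k\le2\delta+\frac{2\delta}{1-\mu}+2kQ^{1-m},$$

which is at most ε for $k\le\delta Q^{m-1}$. ∎

### B. Exponential Time in the Number of Robots

**Theorem 2.** *In the model of Section II, let the network contain a fast segment and a slow segment, each of length n. Let the initial headings be independent and uniform on an interval in $(0,2\pi)$ whose length $\Lambda_0$ satisfies (7), and let $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$, depending only on α, ε and the two segment rates, such that the following holds for $n\ge n_0$. With probability at least $1-e^{-cn}$,*

$$\Lambda\ge(1-\varepsilon)\Lambda_0$$

*at the opening of every round $k\le e^{cn}$.*

*Proof.* For each segment, take the constants of Lemma 7 for $\varepsilon/2$, and put $m=\lfloor n/3\rfloor$. The middle third of the segment contains $\Omega(n)$ disjoint runs of $2r_1+2$ sites. Independently, each run has all initial deviations at most δ with probability at least $\delta^{4r_1+4}$. So with probability $1-e^{-\Omega(n)}$, both segments contain such a run.

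Center the levels on these runs. By Lemma 7, for $e^{\Omega(n)}$ rounds some robot of the fast segment opens with lag at most $\varepsilon/2$, while some robot of the slow segment opens with lag at least $1-\varepsilon/2$. ∎

*Remark 2.* Theorem 2 applies to a chain of $2n$ robots whose halves have any two rates on opposite sides of $\rho_c$. For a common rate $\rho\in(\rho_c,\alpha)$, join a fast segment to a slow double segment by one edge between end sites. This graph has $3n$ identical robots and maximum degree five. By Proposition 1, both networks have halving time $e^{\Theta(N)}$ with high probability.

*Remark 3.* The order d in Theorem 1 is exact when $\rho_+<\rho_c$. On a chain of $2n$ identical robots, give one half lag 0 and the other half lag 1. A new lag never exceeds the largest opening lag of the robot and its neighbors, so one end keeps lag 0 for $n-1$ rounds. Meanwhile, Lemma 7 keeps the middle of the other half near 1.

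### C. Classification in Terms of the Diameter

For identical robots, Theorem 2 stops at $\rho=\alpha$. Much larger graphs extend the range to every $\rho<1$, with a bound that is exponential only in the diameter.

**Theorem 3.** *In the model of Section II, let $\rho_-=\rho_+=\rho\in(\rho_c,1)$. Then $T(d)=e^{\Omega(d)}$.*

*Proof.* See the Appendix. ∎

**Theorem 4.** *In the model of Section II, assume $\rho_-<1$ or $\alpha\ge1/2$. If condition (a) or (b) of Theorem 1 holds, then $T(d)=O(d^3)$. Otherwise, $T(d)=e^{\Theta(d)}$.*

*Proof.* The upper bounds are Theorem 1 and Proposition 1. If (a) and (b) both fail, then $\rho_+>\rho_c$ and $\rho_-<1$. For $\alpha<1$, the interval $[\rho_-,\rho_+]$ then meets $(\rho_c,1)$, and Theorem 3 applies. For $\alpha=1$, we have $\rho_-<\rho_c<\rho_+$, and Theorem 2 applies to a chain. ∎

## VI. Application to the Experimental Parameters

The synchronization experiments in [1] use $\alpha=0.5$ and $\omega_{\max}=0.3\,\omega_0$, just below $\rho_c=1/3$. For identical robots with this α, in the model of Section II, our results are as follows.

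| $\omega_{\max}/\omega_0$ | Worst-case halving time |
|---|---|
| $(0,1/3)$ | $\Theta(d)$ |
| $1/3$ | $O(d^3)$ |
| $(1/3,1/2)$ | $e^{\Theta(d)}$, and $e^{\Theta(N)}$ on graphs of maximum degree five |
| $[1/2,1)$ | $e^{\Theta(d)}$ |
| $[1,\infty)$ | $O(d^3)$ |

A long chain with the experimental parameters thus halves its spread in linear time. If one half of it is allowed to turn at $0.35\,\omega_0$, the time from uniformly random headings in an arc of length $\pi/2$ becomes exponential with high probability. These are asymptotic statements, and they predict no visible slowdown for the six robots used in [1].

## VII. Conclusions

For the controller of [1] on undirected graphs, started in an open half circle without delay or refractory period, $\alpha/(2-\alpha)$ is the largest ceiling on relative turning rates under which every fixed range of rates gives polynomial time. Just above it, networks of bounded degree take exponential time from typical initial headings in a short arc.

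Several questions remain open. We have not classified the case $\alpha<1/2$ and $\rho_-\ge1$, in which phases can stall or run backward. For identical robots with $\alpha\le\rho<1$, we do not know whether the time can be exponential in N. We also do not know whether the cubic bound at the threshold is tight, or how a refractory period changes these results.

## Appendix: Proof of Theorem 3

Fix a large m and an integer $\ell\ge2$. The *spine* consists of robots $0,1,\dots,(m+1)\ell$, two of which are adjacent if their indices differ by at most ℓ. Attach to each spine robot a pendant path of $2m+2$ robots, called its *tooth*. The diameter is $5m+5$, whatever ℓ is.

We use the normalization of Section V. Spine robot j and its tooth start with lag $\min(1,m+1-j/\ell)$. The last tooth is a fast segment that starts at lag 0. By Lemma 7, its middle keeps lag at most 1/5 for $e^{\Omega(m)}$ rounds. It suffices to show that, for large ℓ, spine robot 0 keeps lag at least 4/5 for $e^{\Omega(m)}$ rounds.

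**Step 1: inserting a pulse.** A robot's motion in a round is determined by its opening lag and the set of pulse times that it hears. Add to this set a time within σ of one already in it. We claim that the lag at every moment, and the final target, change by at most 2σ.

Let $t<t'$ be the two times. The two motions agree up to t, and they differ by at most 2ρσ on $[t,t']$. Just after t′, both targets have been set during $[t,t']$, so they differ by at most $2(1-\alpha)\rho\sigma+\alpha\sigma\le2\sigma$. Lemma 3 completes the claim.

**Step 2: consecutive robots fire close together.** A *j-pair* consists of spine robots j and $j+1$, or of the two robots at equal depth in their teeth. We call its members *partners*. Let ω(k) be the largest lag difference between partners at the opening of round k, so that $\omega(0)\le1/\ell$.

Apart from the members themselves, at most four robots are adjacent to exactly one member of a j-pair. Each has a partner adjacent to the other member, and the two form a j′-pair with $j'\in\{j-\ell,j,j+\ell\}$.

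Let a pair fire at times $f\le\tilde f$. Add to each member's pulse set the pulses that only the other hears strictly before f. By Lemma 3, the modified lags at time f differ by at most ω(k). Every added pulse comes from a pair whose first firing precedes f. Let σ be the largest firing time difference within these pairs, or 0 if there are none.

By Step 1, the true lags at time f differ by at most $\omega(k)+8\sigma$. Lags do not increase before firing, so

$$\tilde f-f\le\omega(k)+8\sigma.$$

This recursion stays within one residue class of j modulo ℓ, and each class has $n_*=(m+1)(2m+3)$ pairs. By induction on the order of first firing, all partners fire within $\sigma(k)=9^{n_*}\omega(k)$ of each other.

Adding all of the at most six missing pulses, including the members' own, now gives $\omega(k+1)\le\omega(k)+12\sigma(k)$. Hence, for fixed m and k, $\sigma(k)\to0$ as $\ell\to\infty$.

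**Step 3: the response of a spine robot.** Put $s=\alpha+(1-\alpha)\rho>\rho$ and $\sigma=\sigma(k)$. Suppose that a spine robot fires at time f and one of its spine neighbors fires at time $f^*$. We claim that

$$z'\ge(1-s)f+sf^*-C_1\sigma,\qquad C_1=3+\frac{\rho}{\alpha(1-\rho)}.\tag{10}$$

The robot hears a partner within σ of f, so by Step 1 we may add a pulse at f at a cost of 2σ. The robot then stops at lag f, and its later lags and targets are nondecreasing. This settles the case $f^*\le f$.

If $f^*>f$, the robot hears all spine robots between itself and that neighbor. By Step 2, consecutive pulses in $[f,f^*]$ are at most σ apart. A pulse at time t starts a turn of duration at least $\alpha(1-\rho)(t-f)/\rho$, which is at least σ once $t-f\ge(C_1-3)\sigma$. So the robot moves at full speed from time $f+(C_1-2)\sigma$ until $f^*$. Its lag at $f^*$ is at least $f+\rho(f^*-f)-(C_1-2)\sigma$, and (1) gives (10).

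**Step 4: the barrier.** Give spine robot j and its tooth the level $\lfloor j/\ell\rfloor$, and measure deviations from 1. Put $Q=\min(2,s/\rho)$, $g_{-1}=0$ and $g_r=Q^{r+1-m}$ for $r\ge0$. In round k, set

$$F_{-1}=F_0=(2k+1)g_0,\qquad F_{r+1}=F_r+g_r,\qquad X_r=F_r-\rho g_r.$$

Then $F_m\ge1$. By Step 2, we can choose ℓ so large that $C_1\sigma(k)\le g_0$ for all $k\le Q^m$.

We claim that in these rounds, at each level $r<m$, spine robots open with deviation at most $X_r$ and tooth robots with deviation at most $F_r$. In round 0 these deviations vanish, and $X_r\ge0$ because $Q\le2$.

Assume the claim in round k. As in Lemma 6, (L) and induction on the order of firing show that firing times at level r have deviation at most $F_r$. For tooth robots we use $H=A=1-F_r$.

The next lag of a tooth robot is a convex combination of its opening lag and the pulse times it hears, so its deviation is at most $F_r$. A spine robot of level r has a spine neighbor of level $\max(r-1,0)$. By (10), its next deviation is at most

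$$F_r-sg_{r-1}+g_0=X_r+(\rho g_r-sg_{r-1})+g_0\le X_r+2g_0.$$

This proves the claim in round $k+1$.

Spine robot 0 therefore has deviation at most $(2k+1)Q^{1-m}$, which is at most 1/5 for $e^{\Omega(m)}$ rounds. ∎

## References

[1] T. Anglea and Y. Wang, "Decentralized heading control with rate constraints using pulse-coupled oscillators," arXiv:1910.07442, 2019.

[2] T. Anglea and Y. Wang, "Synchronization with guaranteed clock continuity using pulse-coupled oscillators," arXiv:1704.07201, 2017.

[3] C. S. Peskin, *Mathematical Aspects of Heart Physiology*, Courant Institute, 1975.

[4] R. Mirollo and S. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, 50(6):1645–1662, 1990.

[5] Y. Wang, F. Núñez and F. J. Doyle III, "Energy-efficient pulse-coupled synchronization strategy design for wireless sensor networks through reduced idle listening," *IEEE Trans. Signal Process.*, 60(10):5293–5306, 2012.

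[6] A. V. Proskurnikov and M. Cao, "Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions," arXiv:1510.02338, 2015.

[7] J. Nishimura and E. J. Friedman, "Robust convergence in pulse coupled oscillators with delays," arXiv:1105.3514, 2011.

[8] H. Lyu, "Global synchronization of pulse-coupled oscillators on trees," arXiv:1604.08381, 2016.

[9] G. Amir, F. Nazarov and Y. Peres, "Convergence rate of ℓᵖ-energy minimization on graphs: sharp polynomial bounds and a phase transition at p = 3," arXiv:2508.19411, 2025.

[10] Y. Peres, G. Pete and S. Somersille, "Biased tug-of-war, the biased infinity Laplacian, and comparison with exponential cones," *Calc. Var. Partial Differential Equations*, 38:541–564, 2010.

[11] F. P. Maiale, "Predicting phase memory and slow relaxation in synchronized networks," arXiv:2611.41024, 2026.
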